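# Pivot Rules for Linear Programs with One Constraint and Bounds: Greatest Improvement Is Linear, Dantzig and Bland Are Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin, Lucidi, Palagi, Risi and Sciandrone proposed a decomposition method for problems with one linear equality and bounds, in which a free variable is paired with the partner promising the largest first-order decrease. For a linear objective and full steps, this is the simplex method with the greatest improvement rule, which is exponential on general linear programs. We determine its worst-case order when there is only one constraint. If the bounds are finite, the starting point is a vertex, and its level set contains no degenerate vertex, then the method stops after $O(n)$ pivots. The constant is absolute and the order is optimal. A single constraint does not make other classical rules efficient: we construct nondegenerate instances on which the rules of Dantzig and Bland take $2^{\Omega(n)}$ pivots.

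**Keywords** Decomposition methods · Simplex method · Greatest improvement rule · Continuous knapsack problem

## 1 Introduction

This paper concerns the linear program

$$\min\ c^Tx\qquad\text{s.t.}\quad a^Tx=b,\quad l\le x\le u,\tag{1}$$

where $x\in R^n$, the bounds are finite, $l<u$, and $a_i\ne0$ for all $i$.

The algorithm FEDIR of Ref. [1] minimizes a smooth function over this feasible set. It selects a component $h$ lying strictly between its bounds and considers only the $O(n)$ directions that pair $h$ with another component. Among these, it minimizes the product of the directional derivative and the feasible steplength. Convergence is proved in Ref. [1] when every point of the level set has such a free component, but no iteration bound is given. A cyclic variant was introduced in Ref. [2], and the recent bounds for it in Ref. [3] deteriorate as the free component approaches its bounds.

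We ask how many iterations FEDIR needs when the objective is linear. Curvature then plays no role, so the question isolates the cost of routing every move through one variable that may have very little room. Started at a vertex and run with full steps, FEDIR becomes the simplex method with the greatest improvement rule. Problem (1) itself is easy, and can be solved in linear time by median selection (Ref. [4]). The question is about the behaviour of pivot rules on it.

Exponential examples are known for Dantzig's rule (Ref. [5]), for the greatest improvement rule (Ref. [6]), for Bland's rule (Ref. [7]) and for network problems (Ref. [8]). In all of them the number of constraints other than bounds grows with the dimension. The upper bound of Ref. [9] covers the Dantzig and greatest improvement rules, but it depends on the ratio between the largest and smallest positive entries of basic solutions. This ratio can be arbitrarily large in (1). For the polytopes considered here, monotone paths of linear length exist (Ref. [10]), while a shortest one is NP-hard to find (Ref. [11]). Neither fact bounds the length of the path followed by a classical rule.

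Our results, which to our knowledge are new, are as follows.

- From a vertex whose level set satisfies the free-component assumption of Ref. [1], the greatest improvement rule solves (1) in at most $\min\{2n(n+1),\,10^4n\}$ pivots, however ties are broken. Some instances require $n-1$ pivots. We have not tried to optimize the constant.
- For $n=3t+1$, there are nondegenerate instances of (1), of polynomial encoding length, on which both Dantzig's rule and Bland's rule take at least $2^{t+2}-4$ pivots.

Section 2 describes the pivots, and Sect. 3 derives the quadratic bound from their order properties. Section 4 builds a potential function of size $O(n)$, which is used in Sect. 5 to prove the linear bound. Section 6 contains the exponential examples.

## 2 Notation and Preliminary Results

Set
$$z_i=a_ix_i-\min\{a_il_i,a_iu_i\},\qquad w_i=|a_i|(u_i-l_i),\qquad r_i=-c_i/a_i .$$
For a suitable $\bar b$, Problem (1) becomes

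$$\max\ \sum_i r_iz_i\qquad\text{s.t.}\quad\sum_i z_i=\bar b,\quad 0\le z\le w.\tag{2}$$

We call $w_i$ the *width* and $r_i$ the *ratio* of index $i$, and we write $W=\sum_iw_i$. An index is *empty* if $z_i=0$, *full* if $z_i=w_i$, and *free* otherwise.

**Assumption 2.1** The starting point is a vertex, and every feasible point whose objective value is at least as good has a free index.

The second part is Assumption 6.1 of Ref. [1]. It implies that each vertex visited has exactly one free index $h$, which we call the *hub*. Its *room* is $s=w_h-z_h$. A *candidate* is an index $k$ of one of two kinds.

- If $k$ is empty and $r_k>r_h$, the *upward* pivot entering $k$ moves the mass $\mu=\min\{w_k,z_h\}$ from $h$ to $k$.
- If $k$ is full and $r_k<r_h$, the *downward* pivot entering $k$ moves the mass $\mu=\min\{w_k,s\}$ from $k$ to $h$.

The *span* of the pivot is the open interval between $r_h$ and $r_k$, and its *gain* is $\gamma=\mu|r_k-r_h|$. The pivot is a *flip* if $\mu=w_k$; then $k$ moves to its opposite bound and $h$ remains the hub. Otherwise it is a *hop*; then $h$ reaches a bound and $k$ becomes the hub. A vertex without candidates is optimal.

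**Algorithm 2.1** (Greatest Improvement)

**Data.** A vertex satisfying Assumption 2.1.

**Step 1.** If there is no candidate, stop.

**Step 2.** Perform a pivot of largest gain and go to Step 1.

The directions $d^{i,j}$ of Ref. [1] become $e_i-e_j$ in the variables $z$, where $e_i$ is the $i$-th unit vector. Hence Algorithm 2.1 is FEDIR with steplength parameters $\alpha\ge\beta_u\ge\max_iw_i$ and with the line search point accepted as the next iterate. For comparison, Bland's rule enters the candidate of least index. Dantzig's rule enters the candidate with the largest absolute reduced cost, which is $|a_k||r_k-r_h|$.

Subtracting a constant from all ratios changes no pivot. In Sects. 3–5 we may therefore assume that

$$\sum_{r_i>0}w_i\le\bar b\le\sum_{r_i\ge0}w_i.\tag{3}$$

The *mirror image* of an instance is obtained by replacing $z,r,\bar b$ with $w-z,-r,W-\bar b$. This exchanges full with empty and upward with downward. It preserves (3), the gains, and all three pivot rules.

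## 3 Structure of the Pivot Sequence

Throughout Sects. 3–5, pivots are those of a fixed run of Algorithm 2.1.

**Proposition 3.1** *Consider a pivot with hub $h$, entering index $k$, mass $\mu$ and gain $\gamma$.*

(i) *If it is upward, every empty $i$ with $r_i>r_k$ satisfies $w_i<\mu$ and $w_i(r_i-r_h)\le\gamma$.*

(ii) *If it is downward, every full $j$ with $r_j<r_k$ satisfies $w_j<\mu$.*

*Proof* In case (i), $\min\{w_i,z_h\}(r_i-r_h)\le\mu(r_k-r_h)$. Thus $\min\{w_i,z_h\}<\mu\le z_h$, so the minimum equals $w_i$, and both claims follow. Case (ii) is the mirror image. □

The hub is *clear above* if every empty $i$ with $r_i>r_h$ has $w_i<z_h$. It is *clear below* if every full $j$ with $r_j<r_h$ has $w_j<s$. By Proposition 3.1, the new hub is clear above after an upward hop and clear below after a downward hop. A hub that is clear above admits no upward hop, and it remains clear above after a downward flip.

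A *stay* is a maximal sequence of consecutive pivots with the same hub. It includes the hop that ends it, if there is one. The preceding observations give

$$\text{a stay that follows an upward hop and ends with an upward hop contains an upward flip,}\tag{4}$$

and the mirror image of (4).

A *filling* of $k$ is either an upward flip entering $k$, or an upward hop entering $k$ together with the following stay, provided that this stay ends with a downward hop. In both cases $k$ passes from empty to full. *Emptyings* are defined symmetrically, and a *conversion* is a filling or an emptying. The fillings and emptyings of any one index alternate.

**Proposition 3.2** *A run with $N$ conversions has at most $2N+1$ pivots.*

*Proof* Let $N_0\le N$ be the number of flips. A stay that follows a hop and ends with a hop belongs to one of the other $N-N_0$ conversions if the two hops have opposite directions. Otherwise it contains a flip, by (4) or its mirror image. There are therefore at most $N$ such stays, and at most $N+1$ hops. □

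Sort the widths in nondecreasing order and divide $(0,W]$ into consecutive intervals of these lengths. Let $\pi$ equal $1/w_i$ on the interval belonging to $i$. Then $\pi$ is nonincreasing and $\int_0^W\pi=n$. The use of sorted widths to count decreasing subset sums is related in spirit to the lemma of Goemans used in Ref. [12].

A *lower set* is a set of the form $I=\{j:r_j\le y\}$ or $I=\{j:r_j<y\}$. Mass always moves to a larger ratio, so $B_I=\sum_{j\in I}z_j$ never increases. We say that $I$ is *$\beta$-narrow* at a vertex of the run if, at this vertex or at an earlier one, every $j\in I$ with $z_j>0$ has $w_j\le\beta$. In that case $B_I$ is at most the sum of all widths not exceeding $\beta$. For $\beta>0$ this gives

$$\pi\ge1/\beta\quad\text{on }(0,B_I].\tag{5}$$

Consequently, moving mass $\mu$ out of a $\beta$-narrow set $I$ reduces $\int_0^{B_I}\pi$ by at least $\mu/\beta$.

Call a filling of $k$ *repeated* if it is not the first filling of $k$. It is then preceded by a downward pivot entering $k$. By Proposition 3.1(ii),

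$$\{j:r_j<r_k\}\ \text{ is $w_k$-narrow before every repeated filling of }k.\tag{6}$$

**Proposition 3.3** *Under Assumption 2.1, Algorithm 2.1 performs at most $2n(n+1)$ pivots.*

*Proof* Fix $k$ and let $I=\{j:r_j<r_k\}$. After a downward pivot of mass $\mu$ entering $k$, the set $I$ is $\mu$-narrow. Before another such pivot, $k$ must become full again, and so must receive at least $\mu$ from $I$. This reduces $\int_0^{B_I}\pi\in[0,n]$ by at least one. Hence $k$ enters at most $n+1$ downward pivots and, by symmetry, at most $n+1$ upward pivots. □

## 4 A Potential Function of Linear Size

The last proof spends a separate budget of size $n$ at every index. We now construct one budget shared by all of them. For $y\ge0$, define

$$H(y)=\sum_{r_i>y}(w_i-z_i),\qquad B(y)=\sum_{r_i\le y}z_i,\qquad A(y)=\bar b-\sum_{r_i>y}w_i .$$

Then $B(y)=A(y)+H(y)$. The function $A$ does not depend on the vertex, is nondecreasing, and takes values in $[0,W]$ by (3). No pivot increases $H(y)$. A pivot of mass $\mu$ reduces it by $\mu$ whenever $y$ lies in the span.

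For $y>0$, let $X_y$ be the disjoint union of the following intervals, on each of which we define a *price*:

- for each $i$ with $r_i>y$, an interval of length $w_i$ with constant price $1/(w_ir_i)$;
- the interval $J_y=(A(y/4),A(4y)]$, with price $\pi(v)/y$ at the point $v$.

Let $\omega_y$ be the nonincreasing rearrangement of the price on $X_y$. It does not depend on the vertex. Set

$$\Phi_+=\int_0^\infty\!\!\int_0^{H(y)}\omega_y(v)\,dv\,dy,\qquad\Phi_0=\int_0^{B(0)}\pi(v)\,dv .$$

Let $\Phi_-$ be the quantity $\Phi_+$ for the mirror image, and let $\Phi=\Phi_++\Phi_0+\Phi_-$. All three terms are nonnegative and nonincreasing along the run.

**Proposition 4.1** *At every vertex, $\Phi\le9n$.*

*Proof* Replacing the inner integral by the total price of $X_y$ gives

$$\Phi_+\le\int_0^\infty\sum_{r_i>y}\frac1{r_i}\,dy+\int_0^W\pi(v)\int_{\{y>0:\ v\in J_y\}}\frac{dy}y\,dv .$$

The first term is at most $n$. If $v\in J_y\cap J_{y'}$, then $A(y'/4)<v\le A(4y)$, so $y'<16y$. The second term is therefore at most $n\ln16$. Thus $\Phi_+\le4n$, and likewise $\Phi_-\le4n$. Finally, $\Phi_0\le n$. □

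**Proposition 4.2** *Let $y>0$ lie in the span of a pivot of mass $\mu$, and let $\theta>0$. Suppose that one of the following holds at the vertex preceding the pivot:*

(a) *$w_ir_i\le\theta$ for every non-full $i$ with $r_i>y$;*

(b) *$w_ir_i\le\theta$ for every non-full $i$ with $r_i>4y$, and $\{j:r_j\le y/4\}$ is $(\theta/y)$-narrow.*

*Then the pivot reduces $\int_0^{H(y)}\omega_y$ by at least $\mu/\theta$.*

*Proof* It suffices to find a subset of $X_y$ of length at least $H(y)$ on which the price is at least $1/\theta$. In case (a), take the intervals of the non-full indices.

In case (b), the intervals of the non-full indices with $r_i>4y$ provide length at least $H(4y)$. The remainder $m=H(y)-H(4y)$ satisfies

$$m\le\sum_{y<r_i\le4y}w_i\le|J_y|,\qquad A(y/4)+m\le A(y/4)+H(y/4)=B(y/4).$$

Hence $(A(y/4),A(y/4)+m]$ is contained in $J_y$. By (5), its price is at least $1/\theta$. □

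Call a pivot *paid* if it reduces $\Phi$ by at least $1/16$. By Proposition 4.1, the number $P$ of paid pivots satisfies

$$P\le144n.\tag{7}$$

## 5 Complexity Analysis

A pivot need not be paid, because a nearly empty or nearly full hub cannot use the good partners on one side. We show that nearly every filling of an index with positive ratio can nevertheless be charged to a paid pivot.

For a hub $h$ with $r_h>0$, write $I_h=\{j:r_j\le r_h/2\}$. Call the vertex *ready* if $I_h$ is $2s$-narrow. At a ready vertex, define

$$\beta=\min\big\{2s,\ \max\{w_j:\ j\in I_h,\ j\text{ full}\}\big\},\tag{8}$$

where an empty maximum is zero. Then $I_h$ is $\beta$-narrow. If $\beta>0$, the widest full index of $I_h$ is a candidate with mass at least $\beta/2$ and span of length at least $r_h/2$. The pivot performed at a ready vertex therefore has gain

$$\gamma\ge\beta r_h/4.\tag{9}$$

An upward pivot is *short* if $0<r_h<r_k\le2r_h$. We also use the following condition on a pivot with hub $h$ and gain $\gamma$:

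$$w_ir_i\le2\gamma\quad\text{for every empty $i$ with }r_i>2r_h.\tag{10}$$

**Proposition 5.1** *Consider a pivot with hub $h$ and gain $\gamma$, where $r_h>0$.*

(i) *If the pivot is short, it satisfies (10). If in addition $I_h$ is $(4\gamma/r_h)$-narrow before the pivot, then it is paid.*

(ii) *If the pivot is downward, starts at a ready vertex and satisfies (10), then it is paid.*

*Proof* Let $k$ be the entering index and $\mu$ the mass.

(i) If $r_i>2r_h$, then $r_i>r_k$ and $r_i\le2(r_i-r_h)$. So (10) follows from Proposition 3.1(i). Under the additional hypothesis, Proposition 4.2(b) applies to every $y\in(r_h,r_k)$ with $\theta=8\gamma$. Hence $\Phi_+$ decreases by at least $\mu(r_k-r_h)/(8\gamma)=1/8$.

(ii) Suppose first that $r_k\ge-r_h$. The interval $(\max\{r_k,r_h/2\},r_h)$ has length at least $(r_h-r_k)/4$. By (9) and (10), Proposition 4.2(b) applies on this interval with $\theta=4\gamma$. Hence $\Phi_+$ decreases by at least $1/16$.

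Now let $r_k<-r_h$, so that $\gamma\le2\mu|r_k|$. Suppose that every full $j$ with $r_j\le r_k/2$ has $w_j\le s$. Each such $j$ offers the gain $w_j(r_h-r_j)$, so $w_j|r_j|\le\gamma$. The mirror image of Proposition 4.2(a) then applies on $(r_k,r_k/2)$ with $\theta=\gamma$. Hence $\Phi_-$ decreases by at least $\mu|r_k|/(2\gamma)\ge1/4$.

Otherwise, some full $j$ with $r_j\le r_k/2$ has $w_j>s$. Comparing gains gives
$$\mu(r_h-r_k)\ge s(r_h-r_k/2),$$
so $\mu\ge s/2$. The pivot moves this mass out of $\{j:r_j\le0\}$, which is $2s$-narrow. Hence $\Phi_0$ decreases by at least $1/4$. □

**Proposition 5.2** *Let a repeated filling of $k$, with $r_k>0$, begin with a pivot $\mathcal P$.*

(i) *If $\mathcal P$ is a flip, then $\mathcal P$ or the next pivot is paid.*

(ii) *If $\mathcal P$ is a hop, but not the first hop of the run, then the stay ending with $\mathcal P$ or the stay following it contains either a paid pivot or an upward flip entering an index of positive ratio.*

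*Proof* Let $h$, $\mu$ and $\gamma$ be the hub, mass and gain of $\mathcal P$. The following five cases are exhaustive.

*Case 1: $\mu\ge w_k/2$ and $r_h\le0$.* By (5) and (6), $\mathcal P$ reduces $\Phi_0$ by at least $1/2$, so it is paid.

*Case 2: $\mu\ge w_k/2$ and $0<r_h<r_k/2$.* Let $y\in(r_k/2,r_k)$. A non-full $i$ with $r_i>4y$ is empty, and Proposition 3.1(i) gives $w_ir_i\le2\gamma\le2w_kr_k$. In view of (6), Proposition 4.2(b) applies with $\theta=2w_kr_k$. Thus $\Phi_+$ decreases by at least $(r_k/2)\mu/\theta\ge1/8$, and $\mathcal P$ is paid.

*Case 3: $\mathcal P$ is a short flip.* After $\mathcal P$, the room of $h$ exceeds $w_k$. The new vertex is therefore ready, by (6). Define $\beta$ there by (8). Since $\mathcal P$ changes no component in $I_h$, this set was already $\beta$-narrow before $\mathcal P$. If $\beta r_h\le4\gamma$, then $\mathcal P$ is paid by Proposition 5.1(i).

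Otherwise $\beta>0$, so there is a next pivot, and its gain exceeds $\gamma$ by (9). Every upward candidate after $\mathcal P$ was also a candidate before it, with at least the same gain. The next pivot must therefore be downward. It inherits (10) from $\mathcal P$, so it is paid by Proposition 5.1(ii).

*Case 4: $\mathcal P$ is a short hop.* Consider the stay of $h$ that ends with $\mathcal P$. If it contains an upward flip, we are done, because $r_h>0$. Otherwise, (4) shows that it follows a downward hop. At its first vertex the hub is clear below, so that vertex is ready. Let $\gamma'$ be the gain of the first pivot of the stay. By (9), $I_h$ is $(4\gamma'/r_h)$-narrow from that vertex on.

If $\gamma'\le\gamma$, then $\mathcal P$ is paid by Proposition 5.1(i). If $\gamma'>\gamma$, the first pivot differs from $\mathcal P$ and must be a downward flip. The empty indices of ratio above $r_h$ are the same before this flip as before $\mathcal P$. Since $\mathcal P$ satisfies (10), so does the flip, and it is paid by Proposition 5.1(ii).

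*Case 5: $\mu<w_k/2$.* Then $\mathcal P$ is a hop. The new hub $k$ is clear above and has room exceeding $w_k/2$, so the new vertex is ready by (6). The next pivot exists, because the filling is not complete. It is either an upward flip, in which case we are done, or a downward pivot. In the latter case its gain is at least $w_i(r_i-r_k)$ for every empty $i$ with $r_i>r_k$, because $k$ is clear above. It therefore satisfies (10) and is paid by Proposition 5.1(ii).

A flip falls under Cases 1–3, which proves (i). All five cases together prove (ii). □

We can now prove the main result.

**Proposition 5.3** *Under Assumption 2.1, Algorithm 2.1 reaches an optimal vertex of Problem (1) in at most $10^4n$ pivots, however ties are broken. For every $n$, some instance satisfying Assumption 2.1 requires $n-1$ pivots.*

*Proof* We first count the fillings of indices with positive ratio. Let $F$ be the number of these that are flips. At most $n$ of them are not repeated, so Proposition 5.2(i) gives $F\le n+2P$.

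At most $P+F$ stays contain a paid pivot or one of these flips, and each stay is adjacent to at most two hops. By Proposition 5.2(ii), at most $n+1+2(P+F)$ of the fillings begin with a hop. Using (7), the total is at most

$$n+1+2P+3F\le4n+1+8P\le1157n .$$

Applied to the mirror image, the same argument bounds the emptyings of indices with negative ratio by $1157n$.

Next let $r_k=0$ and $I=\{j:r_j<0\}$. During a repeated filling, $k$ receives at least $w_k$ from $I$. By (5) and (6), this reduces $\int_0^{B_I}\pi$ by at least one. Each pivot has only one receiving index. Hence all indices of ratio zero together have at most $n$ repeated fillings, and at most $2n$ fillings.

Since the fillings and emptyings of each index alternate, there are at most
$$2(1157n+1157n+2n)+n=4633n$$
conversions. Proposition 3.2 gives the upper bound.

For the last assertion, take $w_1=2n$, $r_1=0$, $z_1=\bar b=2n-1$, and $w_i=2$, $r_i=1$, $z_i=0$ for $i\ge2$. The widths are even and $\bar b$ is odd, so every feasible point has a free index. The run consists of $n-1$ flips. □

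**Remark 5.1** The bound does not depend on the distance of the hub from its bounds. It therefore holds uniformly for arbitrarily small perturbations of $b$ that remove degeneracy.

## 6 Exponential Examples for the Rules of Dantzig and Bland

As in Ref. [5], we force a smaller instance to be solved twice and then use a scaling to control Dantzig's rule. Here the smaller instance must be reset through the one available constraint.

The *prefix vertex* of (2) is obtained by filling the indices in the order $1,2,\dots$ until the amount $\bar b$ is exhausted.

**Proposition 6.1** *For every integer $t\ge0$ there is an instance of (2) with $n=3t+1$ and the following properties.*

(i) *The widths are even integers, $\bar b$ is odd, and $0<\bar b<W\le2\cdot4^t$.*

(ii) *The ratios are integers with $|r_i|\le t$.*

(iii) *From the prefix vertex, Bland's rule performs at least $2^{t+2}-4$ pivots.*

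*Proof* For $t=0$, take $w_1=2$, $\bar b=1$ and $r_1=0$.

Suppose that the instance for $t$ is given and takes $T_t$ pivots. Call its indices *old*. Append three indices $g<p<q$, each of width $\bar b+1$, with
$$r_g=t+1,\qquad r_p=r_q=-t-1 .$$
Let the new total amount be $2\bar b+1$. Start with $g$ and all old indices empty, $z_p=\bar b$, and $q$ full. By parity, no vertex is degenerate. Bland's rule proceeds as follows.

1. The hub is $p$, and every old index is a candidate. The old indices are filled in order until a hop empties $p$. They are now at their prefix vertex.
2. Old candidates have priority, so the old run of $T_t$ pivots is performed.
3. The candidates are now $g$ and $q$. Index $g$ enters and becomes the hub, because its width exceeds $\bar b$. It then empties all full old indices by flips, after which $z_g=\bar b$.
4. The only candidate is $q$. A hop fills $g$ and makes $q$ the hub, with $z_q=\bar b$.
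5. As in phase 1, the old indices are brought to their prefix vertex, and a hop empties $q$.
6. The old run of $T_t$ pivots is performed again.

Thus $T_{t+1}\ge2T_t+4$.

Take the mirror image of this instance. At its starting point, $g$ and all old indices are full, $z_p=1$, and $q$ is empty. This is the prefix vertex for the odd amount $W+\bar b+2$. The new total width is $W+3(\bar b+1)$, which exceeds this amount and is at most $4W$. Properties (i)–(iii) therefore hold for $t+1$. □

**Proposition 6.2** *For $n=3t+1$ there are a nondegenerate instance of (1), with rational entries of $O(n\log n)$ bits, and a starting vertex from which the rules of Dantzig and Bland follow the same path of at least $2^{t+2}-4$ pivots. Dantzig's rule encounters no ties.*

*Proof* Use the instance of Proposition 6.1 and set
$$a_i=(2t+1)^{n-i},\qquad c_i=-r_ia_i,\qquad l_i=0,\qquad u_i=w_i/a_i,\qquad b=\bar b .$$
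The absolute reduced cost of a candidate $i$ lies in $[a_i,2ta_i]$. Since $a_i>2ta_{i+1}$, the candidate of least index has the strictly largest one. □

**Remark 6.1** Problem (2) is a minimum cost flow problem with two nodes and $n$ parallel capacitated arcs. With the additional variables $w_i-z_i$, it is a $2\times n$ transportation problem, in which we number the two variables of each column consecutively. On nondegenerate instances of either class, the greatest improvement rule thus takes $O(n)$ pivots, while Bland's rule can take exponentially many. The example for Dantzig's rule uses unequal coefficients $a_i$ and is not a pure network instance.

**Remark 6.2** The upper bounds rely on a linear objective and on the total order of the ratios. They give no rate for FEDIR on nonlinear problems. We do not know whether the greatest improvement rule remains polynomial for bounded variables and two equality constraints.
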